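\documentclass[a4paper,11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\GT}{G^{[T]}}
\newcommand{\Coded}{\mathsf{CODE}}
\newcommand{\Uncoded}{\mathsf{ROUTE}}

\title{On the Coding Gap of Broadcast: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source must deliver $k$ packets to all $n$ vertices of a known undirected
network whose edges have unit capacity in both directions. Emdin, Guerraoui,
and Paramonov proved that routing can do this in $O(\tau\log n)$ rounds, where
$\tau$ is a cut lower bound that also holds for network coding. Their proof
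combines the Ford--Fulkerson theorem on flows over time with a path-packing
lemma of Chuzhoy, Parter, and Tan.

We give a short proof whose only outside ingredient is the max-flow min-cut
theorem. Every receiver sends $k$ tokens towards the source, and two tokens
that are about to collide stop and become partners. The pairs allow at most
half of the receivers, together with the source, to serve all the others in
$4\tau$ rounds. This yields a routing scheme with at most
$4\tau\ceil{\log_2 n}$ rounds, computable deterministically in time polynomial
in $n$ and $k$. The original proof gives $24\tau\ceil{\log_2 n}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

It has been known since the work of Ahlswede, Cai, Li, and Yeung~\cite{ACLY00}
in 2000 that a network can deliver more information when its nodes combine
packets than when they only forward them. Twenty years later, Haeupler, Wajc,
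and Zuzic~\cite{HWZ20} bounded how much \emph{time} such coding can save for
multiple unicasts. Emdin, Guerraoui, and Paramonov~\cite{EGP26a} recently did
the same for broadcast: in an undirected network with $n$ vertices, coding
saves at most a factor $O(\log n)$. We give a simpler proof of their theorem.
Both the difficulty and our way around it can be seen in the small network
that they use as an example, redrawn in Figure~\ref{fig:example}.

\begin{figure}[ht]
\centering
\tikzset{vertex/.style={circle,draw,thick,minimum size=6.5mm,inner sep=0pt}}
\newcommand{\examplenodes}{%
  \node[vertex] (s) at (0,0) {$s$};
  \node[vertex] (a) at (150:1.5) {$a$};
  \node[vertex] (b) at (30:1.5) {$b$};
  \node[vertex] (c) at (270:1.5) {$c$};
  \node[vertex] (t1) at (90:1.5) {$t_1$};
  \node[vertex] (t2) at (210:1.5) {$t_2$};
  \node[vertex] (t3) at (330:1.5) {$t_3$};}
\begin{tikzpicture}
  \examplenodes
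  \foreach \x/\y in {s/a,s/b,s/c,t1/a,t1/b,t2/a,t2/c,t3/b,t3/c}
    \draw[thick] (\x) -- (\y);
  \node at (0,-2.3) {(a)};
\end{tikzpicture}
\hspace{2.5cm}
\begin{tikzpicture}
  \examplenodes
  \foreach \x in {a,b,c} \draw[dashed,gray] (s) -- (\x);
  \foreach \x/\y in {t1/a,t1/b,t2/a,t2/c,t3/b,t3/c}
    \draw[very thick,->] (\x) -- (\y);
  \node at (0,-2.3) {(b)};
\end{tikzpicture}
\caption{(a) The network of~\cite{EGP26a}. (b) Each $t_i$ sends two tokens
towards $s$. Two tokens compete for each dashed edge, so they stop and become
partners.}
\label{fig:example}
\end{figure}

\paragraph*{One receiver versus many.}
Suppose that $s$ has two packets. Any one of $t_1,t_2,t_3$ can get both in two
rounds, one through each of its neighbours. The three schedules cannot run
together, since every edge leaving $s$ is claimed by two of them in the first
round. In a larger network, an edge may be claimed by almost all receivers at
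once.

\paragraph*{The use of a collision.}
Run the three schedules backwards, so that each $t_i$ sends two tokens towards
$s$. After one round, a token of $t_1$ and a token of $t_2$ are both at $a$,
and both need the edge to $s$. We let neither of them go on. Their two routes
already form a channel from $t_1$ to $t_2$, and this channel avoids the
contested edge. In the same way, the collision at $b$ gives a channel from
$t_1$ to $t_3$. It is therefore enough to deliver the packets to $t_1$, which
can then serve $t_2$ and $t_3$ in parallel. Our proof applies this observation
to an arbitrary network:
\begin{center}
\fbox{\parbox{0.84\linewidth}{\centering\emph{Two receivers whose routes
collide can use those routes to serve each other.}}}
\end{center}

\section{Model and problem}\label{sec:model}

We use the model of~\cite{EGP26a}. An instance specifies a connected undirected
graph $G=(V,E)$ on $n\ge2$ vertices, a source $s$, a number of packets $k\ge1$,
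and a packet length $B\ge1$. At the start, only $s$ knows the input
$P_1,\ldots,P_k\in\{0,1\}^B$.

\paragraph*{Schemes.}
Schemes are deterministic and may depend on the whole instance. In each round,
every vertex sends one message to each neighbour. The \emph{view} of a vertex
consists of the messages it has received so far and, in the case of $s$, the
input. In a \emph{coding scheme}, a message is any $B$-bit function of the
sender's view at the start of the round. A \emph{routing scheme} fixes an index
$i$ in advance for each message. The message is $P_i$ if the sender already
holds $P_i$, and is the blank symbol $\bot$ if it does not.

\paragraph*{Completion time and coding gap.}
A scheme \emph{completes within $T$ rounds} if, on every input, each vertex can
recover $(P_1,\ldots,P_k)$ from its view after round $T$. Write $\Uncoded$ and
$\Coded$ for the least such $T$ over routing and coding schemes, respectively.
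The \emph{coding gap} for $n$ vertices is the supremum of $\Uncoded/\Coded$
over $n$-vertex instances.

\paragraph*{Temporal cuts.}
The \emph{time-expanded network} $\GT$ has vertex set $V\times\{0,\ldots,T\}$.
For $1\le t\le T$, it has a \emph{communication arc} $(u,t-1)\to(w,t)$ of
capacity one for each ordered pair of adjacent vertices $u,w$, and a
\emph{storage arc} $(u,t-1)\to(u,t)$ of infinite capacity for each vertex $u$.
Let $C_T(s,v)$ be the least capacity of a cut from $(s,0)$ to $(v,T)$ in $\GT$.
Let $\tau$ be the least $T$ for which $C_T(s,v)\ge k$ holds for all $v\ne s$.

\section{Our results}\label{sec:results}

We reprove Theorems~1--3 of~\cite{EGP26a}, under the same numbers. The first is
the usual cut bound, and we include its proof only for completeness. Our
contribution is the proof of the second.

\begin{theorem}[Lower Bound]\label{thm:lower}
No routing or coding scheme completes in fewer than $\tau$ rounds.
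\end{theorem}

\begin{theorem}[Routing Upper Bound]\label{thm:routing}
Every instance has a routing scheme that completes within
$4\tau\ceil{\log_2 n}$ rounds. A deterministic algorithm finds $\tau$ and such
a scheme in time polynomial in $n$ and $k$.
\end{theorem}

Running time is measured in terms of $n$ and $k$ in~\cite{EGP26a} as well. The
two theorems, together with the network of Figure~\ref{fig:example}, give the
bounds on the gap.

\begin{theorem}[Coding Gap]\label{thm:gap}
The coding gap for $n$ vertices is at most $4\ceil{\log_2 n}$. For $n\ge7$, it
is at least $3/2$.
\end{theorem}

We obtain Theorem~\ref{thm:routing} by induction on the number of receivers, so
the statement that we actually prove concerns multicast.

\begin{theorem}[Multicast]\label{thm:multicast}
Let $R\subseteq V\setminus\{s\}$, and suppose that $C_T(s,v)\ge k$ for all
$v\in R$. Then routing can deliver all $k$ packets to all vertices of $R$
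within $4T\ceil{\log_2(|R|+1)}$ rounds.
\end{theorem}

It is also shown in~\cite{EGP26a} that linear codes attain $\tau$ when
$B\ge\ceil{\log_2 n}$, and that spreading the packets over several sources
costs at most a factor of two. The theorems above do not depend on those two
results, and we do not revisit them.

\section{Related work}\label{sec:related}

\subsection{The earlier proof.}

Table~\ref{tab:compare} compares our argument with that of Emdin, Guerraoui,
and Paramonov~\cite[Section~6.3]{EGP26a}, which is the closest earlier work.
They pass from $\GT$ to short edge-disjoint paths in $G$, using Ford and
Fulkerson's theorem on temporally repeated flows~\cite{FF58}. They remove the
overlap between different receivers with a lemma of Chuzhoy, Parter, and
Tan~\cite[Lemma~6.6]{CPT20}, and then turn the resulting paths back into a
schedule. That lemma is quoted without proof and remains a hypothesis in their
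Lean formalization. Their subsequent distributed algorithm relies on the same
two results~\cite[Lemma~3.2 and Appendix~B]{EGP26b}. We are not aware of an
earlier proof that avoids them.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}lll@{}}
\toprule
Step & Proof in~\cite{EGP26a} & This paper\\
\midrule
Routes for one receiver & temporally repeated flows~\cite{FF58}
  & max-flow min-cut\\
Routes between all pairs & doubled graph & not needed\\
Overlap between receivers & \cite[Lemma~6.6]{CPT20} & pair colliding tokens\\
Halving the receivers & locally maximal cut & the same\\
Scheduling & pipelining in blocks of rounds & replay the tokens\\
\midrule
Rounds & $24\tau\ceil{\log_2 n}$ & $4\tau\ceil{\log_2 n}$\\
\bottomrule
\end{tabular}
\caption{The two proofs of the routing upper bound.}
\label{tab:compare}
\end{table}

We keep two ideas from~\cite{EGP26a}. One is to halve the set of receivers by a
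locally maximal cut in an auxiliary multigraph, which they credit
to~\cite[Corollary~6.2]{CPT20}. The other is to reverse flows in time, which
they use for their multi-source reduction. The new step is
Lemma~\ref{lem:pairing}.

\subsection{Network design and tree packing.}

Repeatedly matching terminals and discarding half of them is a standard method,
used for instance by Ravi~\cite{Ravi94} for telephone broadcast. The idea of
cutting back terminal-to-root paths so that they join terminals to one another
appears in the prefix decomposition of Chuzhoy and Khanna~\cite{CK08}.
Lemma~\ref{lem:pairing} can be seen as a timed relative of that decomposition,
in which a greedy rule suffices. Chattopadhyay, Langberg, Li, and
Rudra~\cite{CLLR17} use time-expanded networks to relate round complexity to
packings of low-diameter Steiner trees, up to polylogarithmic factors.

The lemma of~\cite{CPT20} was developed in order to pack shallow spanning
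trees. Since we do not use it, we can argue in the opposite direction:
Appendix~\ref{app:trees} derives such a packing, for simple graphs, from
Theorem~\ref{thm:routing}.

\section{Techniques overview}\label{sec:overview}

\paragraph*{Pairing in order of time.}
Paths in $G$ can meet one another in any order, so it is not clear where each
should be cut. In $\GT$, every collision has a time, and we can deal with the
earliest one first. Stopping the two tokens involved does not change the past.
It also causes no collision in the future, because waiting is free. Moreover,
the tokens of a single receiver never collide with each other, so every pair
joins two different receivers.

\paragraph*{Halving.}
A token that is never stopped gives its owner a channel from $s$, and a pair
gives a channel between its two owners. Each receiver thus has $k$ channels. We
split the receivers into two sides so that at least half of the channels of
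each receiver lead to $s$ or to the opposite side. The smaller side is served
recursively. Replaying the motion of the tokens forwards and then backwards
brings half of the packets to the larger side, and a second replay brings the
rest.

\section{Main Proofs}\label{sec:proofs}

\subsection{Lower Bound}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We follow the counting argument of~\cite{EGP26a}. Fix a scheme and let
$T<\tau$. There are a vertex $v\ne s$ and a set $U$ of vertices of $\GT$, with
$(s,0)\in U$ and $(v,T)\notin U$, such that fewer than $k$ arcs leave $U$ and
all of them are communication arcs. Each of these arcs has at most $2^B$
possible messages; in a routing scheme, whether a message is blank does not
depend on the input. Hence two of the $2^{Bk}$ inputs put the same messages on
all arcs leaving $U$.

We claim that if $(u,t)\notin U$, then $u$ has the same view after round $t$ on
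both inputs. For $t=0$, this holds because $u\ne s$. For $t\ge1$, we have
$(u,t-1)\notin U$, since no storage arc leaves $U$. Every message that $u$
receives in round $t$ either uses an arc leaving $U$ or comes from some
$(w,t-1)\notin U$. The claim follows by induction. So $v$ cannot tell the two
inputs apart after round $T$.
\end{proof}

\subsection{Routing Upper Bound}\label{sec:routing}

Fix $T$. A \emph{trajectory} from $u_0$ to $u_T$ is a sequence
$(u_0,\ldots,u_T)$ of vertices in which consecutive entries are equal or
adjacent. It describes a token that, in each round, waits or crosses one edge.
Equivalently, it is a path from $(u_0,0)$ to $(u_T,T)$ in $\GT$. Two
trajectories \emph{collide} if they cross the same edge in the same direction
in the same round, that is, if they share a communication arc. We use three
facts.
\begin{enumerate}
\item[(F1)] A collision-free family is a valid $T$-round routing schedule: each
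trajectory can carry any one packet held by its first vertex.
\item[(F2)] Reversing all members of a collision-free family leaves it
collision-free. Indeed, a step from $u$ to $w$ in round $t$ becomes a step from
$w$ to $u$ in round $T+1-t$.
\item[(F3)] For $v\ne s$, we have $C_T(s,v)\ge k$ if and only if there is a
collision-free family of $k$ trajectories from $s$ to $v$. This is the integral
max-flow min-cut theorem~\cite{FF56} in $\GT$, with the flow decomposed into
unit paths.
\end{enumerate}

In the next two lemmas, $R\subseteq V\setminus\{s\}$ is any set such that
$C_T(s,v)\ge k$ for all $v\in R$.

\begin{lemma}[Pairing]\label{lem:pairing}
Let each vertex of $R$ own $k$ tokens. We can give every token $x$ a trajectory
$\pi_x$ that starts at its owner, and form disjoint pairs of tokens, so that
\begin{enumerate}
\item[(i)] the family of all $k|R|$ trajectories is collision-free;
\item[(ii)] the two tokens of a pair have different owners and end at the same
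vertex;
\item[(iii)] every unpaired token ends at $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (F3) and (F2), each $v\in R$ has a collision-free family of $k$ trajectories
from $v$ to $s$. Give one to each token of $v$ as its \emph{plan}. Now move all
$k|R|$ tokens together, doing the following in each round $t=1,\ldots,T$.
\begin{quote}
While two unpaired tokens plan to cross the same edge in the same direction in
round $t$, pair them and leave both where they are for good. Then let every
token that is still unpaired take step $t$ of its plan.
\end{quote}
Let $\pi_x$ be the trajectory that $x$ actually follows. Only unpaired tokens
move, and they move only when no collision among them remains in that round.
This gives~(i). Two tokens that become a pair stand at the same end of the
contested edge, and they stay there. Their plans collide, so their owners are
different. This gives~(ii). A token that is never paired completes its plan,
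which gives~(iii).
\end{proof}

\begin{lemma}[Halving]\label{lem:halving}
There is a set $A\subseteq R$ with $|A|\le|R|/2$ such that, once every vertex
of $A\cup\{s\}$ holds all packets, $4T$ further rounds of routing deliver all
packets to every vertex of $R$.
\end{lemma}

\begin{proof}
Take the trajectories and pairs of Lemma~\ref{lem:pairing}. Split $R$
arbitrarily into two sides, possibly empty, and regard each token as being on
the side of its owner. While some $v\in R$ has more than $k/2$ tokens with a
partner on the same side, move $v$ to the other side. Partners have different
owners, so a move separates more than $k/2$ pairs and reunites fewer than
$k/2$. The process therefore stops after at most $k|R|/2$ moves. Let $A$ be the
smaller side, breaking a tie arbitrarily. Call a token of a vertex
$v\in R\setminus A$ \emph{good} if it is unpaired or if its partner is owned by
a vertex of $A$. Every such $v$ has at least $\ceil{k/2}$ good tokens.

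Divide the packets into two batches of size at most $\ceil{k/2}$. To deliver a
batch, let each $v\in R\setminus A$ assign the packets of the batch to distinct
good tokens of its own. Then run two stages of $T$ rounds each, in parallel for
all tokens $x$ that were assigned a packet.
\begin{enumerate}
\item If $x$ has a partner $y$, then the owner of $y$, which lies in $A$, sends
the packet assigned to $x$ along $\pi_y$.
\item The last vertex of $\pi_x$ sends the packet assigned to $x$ along the
reverse of $\pi_x$, to the owner of $x$.
\end{enumerate}
The sender in the second stage does hold the packet: by~(ii) and~(iii), either
it has the packet from the first stage or it is $s$. Since the pairs are
disjoint, each trajectory carries at most one packet in a stage. Both stages
are thus valid by~(i), (F1), and~(F2). The two batches take $4T$ rounds in
total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multicast}]
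We show by induction on $L$ that $4TL$ rounds suffice whenever $|R|<2^L$. If
$L=0$, then $R$ is empty. Otherwise, the set $A$ of Lemma~\ref{lem:halving} has
fewer than $2^{L-1}$ vertices, so it can be served in $4T(L-1)$ rounds. Another
$4T$ rounds serve $R$. Now take $L=\ceil{\log_2(|R|+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:routing}]
The bound is Theorem~\ref{thm:multicast} with $R=V\setminus\{s\}$ and $T=\tau$.
For the running time, note that $\tau\le k+n-2$ by~(F3), since $k$ tokens can
follow one another along a shortest path from $s$ to any vertex. For each $T$
up to this bound and each $v\ne s$, at most $k$ augmenting-path searches in
$\GT$ decide whether $C_T(s,v)\ge k$. This finds $\tau$ and the plans. Each of
the $\ceil{\log_2 n}$ levels of the induction then simulates fewer than $kn$
tokens for $\tau$ rounds and makes at most $kn/2$ moves between sides.
\end{proof}

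\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Theorems~\ref{thm:lower} and~\ref{thm:routing} give
$\Uncoded\le4\ceil{\log_2 n}\cdot\Coded$.

For the other bound, we check the example of~\cite{EGP26a}. Take $k=2$ and the
network of Figure~\ref{fig:example}(a), with $n-7$ leaves attached to $s$. The
source serves these leaves directly in two rounds. With coding, it sends $P_1$,
$P_2$, and $P_1\oplus P_2$ to $a$, $b$, and $c$, respectively, in round one. In
round two, these vertices pass their values on, while $s$ sends $P_2$ to $a$
and $P_1$ to $b$ and $c$. Every vertex now knows two of the three values, so
$\Coded\le2$. With routing, each of $a,b,c$ holds at most one packet after
round one, so two of them lack the same packet. Some $t_i$ has exactly these
two neighbours, and it still lacks that packet after round two. Hence
$\Uncoded\ge3$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{ACLY00}
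R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung.
Network information flow.
\emph{IEEE Transactions on Information Theory}, 46(4):1204--1216, 2000.

\bibitem{CLLR17}
A.~Chattopadhyay, M.~Langberg, S.~Li, and A.~Rudra.
Tight network topology dependent bounds on rounds of communication.
In \emph{SODA}, 2017. arXiv:1608.03313.

\bibitem{CK08}
J.~Chuzhoy and S.~Khanna.
Algorithms for single-source vertex connectivity.
In \emph{FOCS}, 2008.

\bibitem{CPT20}
J.~Chuzhoy, M.~Parter, and Z.~Tan.
On packing low-diameter spanning trees.
In \emph{ICALP}, 2020. Full version: arXiv:2006.07486.

\bibitem{EGP26a}
G.~Emdin, R.~Guerraoui, and A.~Paramonov.
On the completion time of broadcast.
arXiv:2611.37489, 2026.

\bibitem{EGP26b}
G.~Emdin, R.~Guerraoui, and A.~Paramonov.
Universally optimal CONGEST broadcast.
arXiv:2612.30928, 2026.

\bibitem{FF56}
L.~R. Ford and D.~R. Fulkerson.
Maximal flow through a network.
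\emph{Canadian Journal of Mathematics}, 8:399--404, 1956.

\bibitem{FF58}
L.~R. Ford and D.~R. Fulkerson.
Constructing maximal dynamic flows from static flows.
\emph{Operations Research}, 6(3):419--433, 1958.

\bibitem{Gha15}
M.~Ghaffari.
Distributed broadcast revisited: Towards universal optimality.
In \emph{ICALP}, 2015.

\bibitem{HWZ20}
B.~Haeupler, D.~Wajc, and G.~Zuzic.
Network coding gaps for completion times of multiple unicasts.
In \emph{FOCS}, 2020. arXiv:1905.02805.

\bibitem{Ravi94}
R.~Ravi.
Rapid rumor ramification: Approximating the minimum broadcast time.
In \emph{FOCS}, 1994.

\end{thebibliography}

\appendix

\section{Shallow tree packings}\label{app:trees}

For simple graphs, the existence of the packing in~\cite[Theorem~1.4]{CPT20}
follows from Theorem~\ref{thm:routing}. The passage from a broadcast schedule
to a packing is known; see~\cite{Gha15} and~\cite[Section~2]{EGP26b}. Nothing
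in the main text depends on this appendix.

\begin{corollary}
Let $G$ be a simple graph on $n\ge2$ vertices in which $s$ is joined to each
other vertex by $r\ge1$ edge-disjoint paths with at most $d$ edges each. Put
$L=\ceil{\log_2 n}$. Then $G$ has $r$ spanning trees rooted at $s$, not
necessarily distinct, such that each has depth at most $8dL$ and each edge lies
in at most $32L$ of them.
\end{corollary}

\begin{proof}
Let $k=rd$. Sending $d$ tokens one after another along each of the $r$ paths
shows that $\tau\le2d$. By Theorem~\ref{thm:routing}, some routing scheme
completes within $8dL$ rounds. For each packet, join every $v\ne s$ to one
neighbour from which it first received that packet. This gives $rd$ spanning
trees of depth at most $8dL$. An edge carries at most two packets per round, so
it lies in at most $16dL$ of these trees.

Draw $r$ of the trees independently and uniformly. The number of drawn trees
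that contain a fixed edge is binomial with mean at most $16L$. By Chernoff's
bound, it exceeds $32L$ with probability at most $e^{-16L/3}\le n^{-5}$. A
union bound over the fewer than $n^2$ edges completes the proof.
\end{proof}

\end{document}
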